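# Existence and continuity of optimal solutions to regularized continuum topology optimization problems with pointwise stress constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Patriksson and Petersson proved that the ε-relaxation of the stress-constrained minimum weight problem converges for trusses with unilateral constraints and finitely many loads. We extend their theorem to undiscretized elastic bodies in $\mathbb R^d$, with pointwise stress constraints and an arbitrary set of scenarios. The stiffness may vanish. Its $q$th root must be Lipschitz continuous for some $q\ge d$, and the set where it is positive must be a finite union of Lipschitz domains. On a convex design domain, the usual conic density filter with penalization exponent $q/2$ has both properties. Loads and supports act inside a zone which always contains material, and there the stress is bounded in mean square only. The free boundary of the design domain is smooth.

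We prove that feasible problems have optimal designs. The relaxed optimal designs, weights and forces converge if the lower stiffness bound $\delta$ and the stress tolerance $\varepsilon$ tend to zero with $\delta=o(\varepsilon^{2q/(q-1)})$. This condition is also necessary for convergence on every problem in the class. In particular, the customary choice $\delta=\varepsilon^2$ can fail.

## 1 Introduction

### 1.1 Motivation

A stress constraint ceases to apply where the material is removed. Optimal structures can therefore be lost when voids are replaced by weak material of stiffness $\delta>0$. The remedy of Cheng and Guo [ChG97] is to loosen the stress constraints at the same time, by a tolerance $\varepsilon$.

Patriksson and Petersson [PaP02, Theorem 4.4] justified this for trusses with cables and finitely many loads. They showed that global optima converge if $\delta/\varepsilon\to0$ while $\delta/\varepsilon^2$ stays away from zero. Related work treats further truss problems [Pet01], general probability measures [EPP03, EvP03] and stationary points [EvP05]. All these results concern structures with finitely many members.

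The relaxation has been applied to discretized continua since Duysinx and Bendsøe [DuB98]. The truss theory does not justify it for the underlying continuum, because the proof in [PaP02] rests on an error bound for finite-dimensional affine variational inequalities. The existence and approximation theory for filtered continua [Bou01, Pap22] concerns compliance and keeps $\delta$ fixed. The error caused by weak material has been studied for a given shape [DaK10]. Optimal design with degenerate coefficients, where the state problem may exhibit a Lavrentiev gap, is considered in [BuK11]. We know of no earlier convergence theorem for the ε-relaxation of pointwise stress constraints in a continuum.

### 1.2 Scope

We consider a linearly elastic body with variable stiffness $a\ge0$, together with finitely many bars and cables. The restrictions, stated precisely in Sections 2 and 3, are the following.

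- The function $a^{1/q}$ is Lipschitz continuous, with $q\ge d$, and $\{a>0\}$ is a finite union of Lipschitz domains. No uniformity is required of these domains. Holes, cracks and hinges may appear, and parts of the body may become disconnected.
- Loads and supports act inside a fixed zone where $a$ is bounded away from zero. The stress constraint is in $L^2$ in that zone and pointwise everywhere else. The traction-free part of the boundary is smooth.
- The supports consist of finitely many linear unilateral constraints, together with general convex conditions on parts which are clamped or have bounded travel.

The main result, Theorem 4.2, establishes convergence under the condition
$$\delta=o\big(\varepsilon^{2q/(q-1)}\big).\tag{1}$$
For a filtered sheet of variable thickness this reads $\delta=o(\varepsilon^4)$. For the filtered power-law (SIMP) model with exponent $3$, in two or three dimensions, it reads $\delta=o(\varepsilon^{12/5})$. When the continuum is absent we recover Theorem 4.4 of [PaP02], without its lower restriction on $\delta$.

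Theorem 4.3 shows that (1) cannot be weakened for the class as a whole. We do not claim that it is sharp for the subclass of filtered designs.

### 1.3 Preview

Section 2 sets up the equilibrium problem. Section 3 proves two continuity results. The first says that limits of stress-constrained equilibria are equilibria, even when the topology changes. The second bounds, in the maximum norm, the change in force caused by adding $\delta$ to the stiffness.

The second result comes from elliptic estimates on balls of radius $r\approx(a+\delta)^{1/q}$. Passing from energy to pointwise force on such a ball costs a factor $r^{-d/2}(a+\delta)^{1/2}$, which is bounded when $q\ge d$.

Section 4 treats minimum weight, Section 5 treats minimization of the largest stress, and Section 6 lists open questions.

## 2 The equilibrium problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Loads, supports and bars are attached to a nonempty compact set $P\subset\overline\Omega$, and $\partial\Omega\setminus P$ is assumed to be $C^\infty$. For a fixed $r_0>0$, put
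$$N:=\{\xi\in\Omega\mid \operatorname{dist}(\xi,P)<r_0\},\qquad Z:=\Omega\setminus N .$$

Fix $q\ge d$, $\Lambda>0$ and $a_0>0$. A *design* is a pair $A=(a,x)$, consisting of a stiffness $a:\overline\Omega\to\mathbb R_+$ and bar volumes $x\in\mathbb R^m_+$, such that

- **(D1)** $a^{1/q}$ is Lipschitz continuous with constant $\Lambda$;
- **(D2)** $a\ge a_0$ on $N$;
- **(D3)** $G:=\{\xi\in\Omega\mid a(\xi)>0\}$ is a union of finitely many Lipschitz domains.

We write $Y:=\{\xi\in\overline\Omega\mid a(\xi)=0\}$, and call $A$ *positive* if $Y=\emptyset$ and $x>0$. For $\delta>0$, the pair $A+\delta:=(a+\delta,\,x+\delta 1_m)$ is a positive design, because $t\mapsto(t^q+\delta)^{1/q}$ is 1-Lipschitz. Convergence of designs is understood in $C(\overline\Omega)\times\mathbb R^m$.

A displacement consists of a vector field and $n$ discrete degrees of freedom. We use the spaces
$$V(A):=H^1(G;\mathbb R^d)\times\mathbb R^n,\qquad V:=H^1(\Omega;\mathbb R^d)\times\mathbb R^n .$$
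The strain $e(u)=\frac12(\nabla u+\nabla u^T)$ and multiplication by a cut-off function act on the field only. The subspace $V_0\subset V$ consists of the elements whose field vanishes near $P$ and whose discrete part is zero.

The elasticity tensor $E$ is constant, symmetric and positive definite on symmetric matrices. Bar $i$ has modulus $E_i>0$ and strain $B_iu$, where $B_i\in V^*$ vanishes on $V_0$.

Define the cut-off functions
$$\chi_t:=\min\{1,(\operatorname{dist}(\cdot,Y)/t-1)_+\},\qquad 0<t\le t_0:=a_0^{1/q}/(2\Lambda),$$
with $\chi_t\equiv1$ if $Y=\emptyset$. By (D1) and (D2), $\chi_t=1$ on $N$. If $u\in V(A)$, then $\chi_tu\in V$. A map on $V$ that is invariant under addition of elements of $V_0$ therefore extends to $V(A)$, by evaluation at $\chi_tu$, and the extension does not depend on $t$.

The *force* associated with $u\in V(A)$ is $s=(s_0,s_1,\dots,s_m)$, where
$$s_0=aEe(u)\ \text{ in }G,\qquad s_0=0\ \text{ in }\Omega\setminus G,\qquad s_i=x_iE_iB_iu .$$
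Its work on a displacement $v$ is
$$\langle s,v\rangle:=\int s_0:e(v)+\sum_{i=1}^m s_iB_iv .$$

The letter $K$ denotes constants that may change from line to line. They may depend on the data and on the fixed design under discussion, but never on the scenario or on $\delta$.

### 2.1 Special case 1: Filtered densities

Let $\Theta(\xi)=c_R(R-|\xi|)_+$, with $\int\Theta=1$, be the conic kernel of the density filter [BrT01, Bou01]. A measurable density $\mu:\Omega\to[0,1]$, extended by zero, gives the stiffness $a=(\Theta*\mu)^p$. The case $d=2$, $p=1$ is the sheet of variable thickness, and $p>1$ is the SIMP model.

**Proposition 2.1** (Filtered densities give designs). *Let $\Omega$ be convex and $p\ge d/2$. Consider all densities which equal $1$ at the points of $\Omega$ within distance $R$ of $N$. The corresponding stiffnesses satisfy (D1)–(D3), with $q=2p$ and common constants $\Lambda$ and $a_0$. They form a compact subset of $C(\overline\Omega)$.*

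*Proof.* Put $h=\Theta*\mu\in C^1(\mathbb R^d)$. Split the ball $B(\xi,R)$ into its outer shell of width $\tau\le R$ and the rest, on which the kernel is at least $c_R\tau$. This gives
$$|\nabla h(\xi)|\le c_R\int_{B(\xi,R)}\mu\le K\tau+h(\xi)/\tau ,$$
where $K$ depends only on $R$ and $d$. Take $\tau=R\sqrt{h(\xi)}$, or let $\tau\to0$ if $h(\xi)=0$. We obtain $|\nabla h|\le K\sqrt h$, an inequality of Glaeser's type [Gla63]. Thus $\sqrt h=a^{1/q}$ is Lipschitz continuous, which is (D1).

On $N$ we have $h=\Theta*1_\Omega$, and this function has a positive minimum on $\overline\Omega$. This gives (D2).

Let $S\subset\overline\Omega$ be the support of the measure $\mu\,d\xi$. Then $G$ is the union of the convex sets $\Omega\cap B(\xi,R)$ over $\xi\in S$. Cover $S$ by finitely many balls $B(\xi_j,R/2)$ with $\xi_j\in S$. The convex sets belonging to points $\xi\in S\cap B(\xi_j,R/2)$ all contain the nonempty open set $\Omega\cap B(\xi_j,R/2)$. Their union is therefore star-shaped with respect to a ball, and hence a Lipschitz domain [Maz11, Section 1.1.8]. This proves (D3).

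Finally, the densities form a weak* compact set. Weak* convergence of $\mu$ implies pointwise convergence of $h$, which is uniform by equicontinuity. ∎

### 2.2 Special case 2: Trusses with cables

The continuum may be omitted, in which case $V=\mathbb R^n$ and $V_0=\{0\}$. To obtain the model of [PaP02], let $u$ collect the nodal displacements and the cable elongations. A cable of length $L_j$ and Young's modulus $E_c$ is treated as a bar whose strain is its elongation and whose modulus is $E_c/L_j^2$. The slack conditions and the contact conditions form a finite system $Cu\le g$.

### 2.3 The loads and the unilateral constraints

Let $\mathcal L$ be an arbitrary nonempty set of scenarios. In scenario $\omega\in\mathcal L$, the loads and supports have the potential
$$\Phi_\omega(u):=\begin{cases}\psi_\omega(\Pi u)-f_\omega(u),& Cu\le g_\omega,\\ +\infty,&\text{otherwise.}\end{cases}$$
The following assumptions are in force throughout.

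- **(U1)** The maps $f_\omega:V\to\mathbb R$, $C:V\to\mathbb R^\ell$ and $\Pi:V\to H$, where $H$ is a Hilbert space, are bounded, linear and zero on $V_0$. The function $\psi_\omega:H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Moreover, $\Phi_\omega\not\equiv+\infty$ and $\sup_\omega|g_\omega|<\infty$.
- **(U2)** There is a constant $c_0$, independent of $\omega$, such that every $u\in V$ with $\Phi_\omega(u)<\infty$ satisfies
$$\|\Pi u\|\le c_0\big(1+\|e(u)\|_{L^2(N)}\big),\qquad \|u\|_V\le c_0\Big(1+\|e(u)\|_{L^2(\Omega)}+\sum_i|B_iu|\Big).$$

The term $\psi_\omega(\Pi u)$ can describe clamping. It can also describe, for example, Signorini conditions on a part of $N$ that is clamped or has bounded travel. The inequalities $Cu\le g_\omega$ may act on parts that are otherwise free. The second bound in (U2) says that the structure is properly supported when all material is present.

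### 2.4 Minimum total potential energy

An *equilibrium* of $A$ in scenario $\omega$ is a minimizer over $V(A)$ of
$$\frac12\int_G aEe(u):e(u)+\frac12\sum_i x_iE_i(B_iu)^2+\Phi_\omega(u).$$
Equivalently, $u$ minimizes over $V(A)$ the function
$$F(v):=\Phi_\omega(v)+\langle s,v\rangle ,\tag{2}$$
where $s$ is the force of $u$. All equilibria have the same force, by strict convexity of the energy in the force. By (U2), positive designs always have an equilibrium.

We use two standard facts about a bounded Lipschitz domain $U$; see [OSY92, Chapter I] and [AmG94]. The first is Korn's inequality. If $v\in H^1_{\rm loc}(U)$ and $e(v)\in L^2(U)$, then $v\in H^1(U)$, and for a fixed ball $D\subset U$,
$$\|v\|_{H^1(U)}\le K\big(\|e(v)\|_{L^2(U)}+\|v\|_{L^2(D)}\big).\tag{3}$$
The last term can be dropped if $v$ is $L^2(D)$-orthogonal to the rigid motions.

The second fact is that the integral of $|v|^2$ over the points of $U$ within distance $t$ of $\partial U$ is at most $Kt\|v\|^2_{H^1(U)}$. Apply this to each domain in (D3), and use (D1) and $|\nabla\chi_t|\le1/t$. On the layer $L_t:=\{\xi\in G\mid\operatorname{dist}(\xi,Y)<2t\}$ we obtain
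$$a\le(2\Lambda t)^q,\qquad \int_{L_t}|e(\chi_tv)|^2\le \frac Kt\,\|v\|_{H^1(G)}^2,\qquad 0<t\le t_0 .\tag{4}$$

The next lemma allows equilibria of different designs to be compared in the fixed space $V$. We say that $v\in V$ *represents* $u\in V(A)$ if their fields agree on $N$ and their discrete parts are equal.

**Lemma 2.1** (Equilibrium in a fixed space). *Let $u\in V(A)$ have the force $s$, and let $F$ be given by (2).*

*(a) If $u$ is an equilibrium, then $\langle s,\cdot\rangle=0$ on $V_0$, and every representative of $u$ minimizes $F$ over $V$.*

*(b) If some representative of $u$ minimizes $F$ over $V$, then $u$ is an equilibrium.*

*Proof.* (a) Let $\phi\in V(A)$ vanish near $P$ and have zero discrete part. Then $\Phi_\omega(u\pm\phi)=\Phi_\omega(u)$, so $\langle s,\phi\rangle=0$. This applies to $\phi\in V_0$. It also applies to $\phi=v-u$ for a representative $v$, and then gives $F(v)=F(u)$.

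(b) As in (a), $\langle s,\cdot\rangle$ vanishes on $V_0$. All representatives of $u$ therefore minimize $F$, and so $F(\chi_tu)\le F(\chi_ty)$ for every $y\in V(A)$. By (4),
$$|\langle s,y-\chi_ty\rangle|\le Kt^{q-1/2}\|e(u)\|_{L^2(G)}\|y\|_{H^1(G)}\to0\qquad(t\to0).$$
This holds for $y=u$ too, and the cut-off does not change $\Phi_\omega$. Hence $F(u)\le F(y)$. ∎

## 3 Continuity of design–to–force mappings

Let $|\cdot|_M$ be a norm on symmetric matrices, such as the von Mises norm in plane stress. In three dimensions the von Mises stress is only a seminorm, so it must be supplemented by a bound on the pressure, which may be arbitrarily large.

Fix nonnegative numbers $\overline\sigma,\overline\sigma_0,\dots,\overline\sigma_m$. For $\varepsilon\ge0$, the *stress constraints* on a force $s$ of the design $(a,x)$ are
$$(\mathcal S_\varepsilon)\qquad |s_0|_M\le\overline\sigma a+\varepsilon\ \text{ a.e. in }Z,\qquad \|s_0\|_{L^2(N)}\le\overline\sigma_0+\varepsilon,\qquad |s_i|\le\overline\sigma_ix_i+\varepsilon\quad(i\ge1).$$
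The constraint in $N$ is an integral one because stresses are in general unbounded at the edges of supports. Forces are compared in the norm
$$\|s\|_*:=\max\Big\{\operatorname*{ess\,sup}_Z|s_0|_M,\ \|s_0\|_{L^2(N)},\ \max_{i\ge1}|s_i|\Big\}.$$

### 3.1 A local estimate

For $\xi\in Z$, write $D_r=\Omega\cap B(\xi,r)$. We consider the equation
$$\int Ee(w):e(\phi)=\int\big((Ee(w))\zeta+T\big)\cdot\phi\quad\text{for all }\phi\in H^1(\Omega;\mathbb R^d)\text{ supported in }B(\xi,r).\tag{5}$$
Suppose that $u$ is an equilibrium, $r\le r_0/2$, and $a>0$ on $\overline{D_r}$. Testing with $\phi/a\in V_0$ shows that $u$ satisfies (5) with $\zeta=\nabla\log a$ and $T=0$.

**Lemma 3.1** (Local bound on the strain). *There exist $r_1\in(0,r_0/2]$ and $K$, depending only on $\Omega$, $P$, $r_0$ and $E$, with the following property. Let $\xi\in Z$ and $r\le r_1$, and let $w\in H^1(D_r;\mathbb R^d)$ satisfy (5) with $|\zeta|\le1/r$ and $T$ bounded. Then*
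$$\sup_{D_{r/2}}|e(w)|+r^{1/2}[e(w)]_{C^{0,1/2}(D_{r/2})}\le K\Big(r^{-d/2}\|e(w)\|_{L^2(D_r)}+r\|T\|_{L^\infty(D_r)}\Big).$$

*Proof.* Rescale to $r=1$. For small $r_1$, the rescaled boundary pieces, if present, are nearly flat and uniformly smooth. The rescaled domains are then star-shaped with respect to balls of a fixed radius, so Korn's inequality holds on them with a common constant. After subtracting a rigid motion, which does not affect (5), we have $\|w\|_{H^1(D_1)}\le K\|e(w)\|_{L^2(D_1)}$.

We use the local $L^\gamma$ theory for the traction problem of elasticity with constant coefficients [ADN64]. If an $H^1$ weak solution has body force in $L^\gamma$, where $2\le\gamma<\infty$, and zero traction on a smooth boundary piece, then it lies in $W^{2,\gamma}$ on the part of the domain inside any smaller concentric ball. Its norm there is bounded by a constant times the sum of its $H^1$ norm and the $L^\gamma$ norm of the body force.

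In (5), the body force is bounded pointwise by $K|\nabla w|+|T|$. Start with $\gamma=2$, and alternate this estimate with the Sobolev embedding on shrinking balls. After a number of steps depending only on $d$, we obtain a bound in $W^{2,2d}(D_{1/2})$. This space embeds in $C^{1,1/2}$, and scaling back gives the result. ∎

### 3.2 Closedness under changes of topology

We shall need Hoffman's bound [Hof52]: a consistent finite system of linear equations and inequalities has a solution whose norm is at most a constant times the norm of the right-hand side. The constant depends only on the coefficient matrix.

**Theorem 3.1** (Closedness of stress-constrained equilibria). *Let designs $A_k$ converge to a design $A$, and let $0\le\varepsilon_k\to\varepsilon$. Assume that $\varepsilon=0$ or that $A$ is positive. Fix $\omega$, and suppose that each $A_k$ has an equilibrium $u_k$ whose force $s^k$ satisfies $(\mathcal S_{\varepsilon_k})$.*

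*Then $A$ has an equilibrium $u$ whose force $s$ satisfies $(\mathcal S_\varepsilon)$, and $\|s^k-s\|_*\to0$. Moreover, $u$ can be chosen with $\|u\|_{V(A)}\le K$, where $K$ depends on $A$ and $\varepsilon$ but not on $\omega$.*

*Proof.* The sets $G$, $Y$ and the functions $\chi_t$ refer to the limit design. All bounds below hold for large $k$. Since the equilibrium force is unique, we may pass to subsequences freely. If the continuum is absent, the terms referring to it are simply omitted.

*Step 1: Convergence modulo rigid motions.* The constraints bound $s^k$ in $L^2(\Omega)\times\mathbb R^m$, so we may assume that $s^k\rightharpoonup s$. By convexity, $s$ satisfies $(\mathcal S_\varepsilon)$. In particular, $s_0=0$ outside $G$, and $s_i=0$ if $x_i=0$.

By (D3), $G$ has finitely many components. Let $\mathcal R\subset V(A)$ be the finite-dimensional space of displacements whose field is rigid on each component. In each component, fix a ball whose closure lies in $G$. Choose $z_k\in\mathcal R$ so that $w_k:=u_k-z_k$ has zero discrete part and is $L^2$-orthogonal to the rigid motions on each of these balls.

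Let $G^t:=\{\xi\in\Omega\mid\operatorname{dist}(\xi,Y)>t\}$. This set is covered by finitely many Lipschitz subdomains of $\Omega$ whose closures miss $Y$. Each of them is joined to one of the fixed balls by a finite chain of overlapping balls compactly contained in $G$. On all these sets $a_k$ is bounded away from zero, so $e(w_k)=E^{-1}s^k_0/a_k$ is bounded in $L^2$.

Applying (3) along the chains bounds $w_k$ in $H^1$ on each covering domain. The bound depends on $t$ but not on $\omega$. By Rellich's theorem and a diagonal argument, there is a field $w$ on $G$ such that, for every $t>0$,
$$w_k\to w\quad\text{weakly in }H^1(G^t)\text{ and strongly in }L^2(G^t).$$
It follows that $s_0=aEe(w)$ in $G$.

We claim that $\|e(w)\|_{L^2(G)}\le K$. On $N$, this follows from (D2) and the integral constraint. On $Z\cap G$, it follows from the pointwise constraint, because either $\varepsilon=0$ or $\min a>0$. Applying (3) to each domain in (D3), we conclude that $w\in H^1(G)$ and $\|w\|_{H^1(G)}\le K$.

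*Step 2: Bounding the rigid motions.* Put $\chi=\chi_{t_0}$ and $F_k=\Phi_\omega+\langle s^k,\cdot\rangle$. The element $\chi u_k\in V$ represents $u_k$, so it minimizes $F_k$ over $V$ by Lemma 2.1(a). We may assume that the set $J$ of active rows in $Cu_k\le g_\omega$ does not depend on $k$.

The element $z_k$ solves the following system in the unknown $z\in\mathcal R$:
$$\Pi z=\Pi z_k,\qquad B_iz=B_iz_k\ \text{ if }x_i>0,\qquad C_Jz=C_Jz_k,\qquad Cz\le g_\omega-C(\chi w_k).\tag{6}$$
Its right-hand side is bounded by $K$. Indeed, $\chi z_k=\chi u_k-\chi w_k$ with $\|\chi w_k\|_V\le K$, and:

- $\Pi u_k$ is bounded by (U2), (D2) and the constraint in $N$;
- $B_iu_k$ is bounded by the bar constraint when $x_i>0$;
- $C_Ju_k=(g_\omega)_J$, and $g_\omega$ is bounded by (U1).

The space $\Pi\mathcal R$ is finite-dimensional, and only finitely many sets $J$ can occur. Hoffman's bound therefore provides a solution $z_k'$ of (6) with $\|z_k'\|\le K$.

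Set $v_k:=\chi(w_k+z_k')$. On the line $\chi u_k+\tau(v_k-\chi u_k)$, the maps $\Pi$ and $C_J$ are constant. The other inequalities are strict at $\tau=0$ and hold at $\tau=1$. Thus $F_k$ is finite and affine on an interval $-\tau_k\le\tau\le1$ with $\tau_k>0$. It is minimal at the interior point $\tau=0$, so it is constant on that interval. Hence $v_k$ also minimizes $F_k$ over $V$.

*Step 3: Passing to the limit.* We may assume that $z_k'\to z$. Put $u:=w+z$ and $v:=\chi u$. Then $\|u\|_{V(A)}\le K$ and $v_k\rightharpoonup v$ in $V$. For $x_i>0$, (6) gives $B_iv_k=B_iu_k$, and so $s_i=x_iE_iB_iu$. Together with Step 1, this shows that $s$ is the force of $u$.

We have
$$F_k(v_k)=\Phi_\omega(v_k)+\int\chi a_kEe(w_k):e(w_k)+\int(s_0^k\nabla\chi)\cdot(w_k+z_k')+\sum_{i=1}^m s_i^kB_iv_k .\tag{7}$$
The first two terms are lower semicontinuous along the sequence, by convexity and the uniform convergence of $a_k$. The third converges because $w_k+z_k'$ converges strongly in $L^2(G^{t_0})$. The fourth also converges. For every $y\in V$, therefore,
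$$F(v)\le\liminf F_k(v_k)\le\limsup F_k(v_k)\le\lim F_k(y)=F(y).\tag{8}$$
By Lemma 2.1(b), $u$ is an equilibrium.

*Step 4: Strong convergence.* With $y=v$, (8) gives $F_k(v_k)\to F(v)$. Both lower semicontinuous terms in (7) must then converge to their values at the limit. Since $\chi=1$ and $a\ge a_0$ on $N$, it follows that $s_0^k\to s_0$ in $L^2(N)$.

Fix $\tau>0$. At the points of $Z\cap\{a>\tau\}$, Lemma 3.1 applies to $u_k$ with a radius $r$ independent of the point and of $k$. The fields $s_0^k$ are thus bounded and equicontinuous on the sets $D_{r/2}$, finitely many of which cover $Z\cap\{a>\tau\}$. They converge uniformly there, by the Arzelà–Ascoli theorem.

If $A$ is positive, then $Z\cap\{a\le\tau\}$ is empty for small $\tau$. Otherwise $\varepsilon=0$, and the constraints give $|s_0^k-s_0|_M\le2\overline\sigma\tau+o(1)$ on that set. Letting $\tau\to0$ completes the proof. ∎

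### 3.3 The effect of a positive lower bound

Put
$$\beta:=\frac{q-1}{2q},\qquad \delta_0:=\min\{1,t_0^q\}.$$

**Theorem 3.2** (Uniform convergence rate of forces). *Suppose that, for every $\omega\in\mathcal L$, the design $A$ has an equilibrium whose force $s(\omega)$ satisfies $(\mathcal S_0)$. Let $s^\delta(\omega)$ be the equilibrium force of $A+\delta$. Then*
$$\sup_{\omega\in\mathcal L}\|s^\delta(\omega)-s(\omega)\|_*\le K\delta^\beta,\qquad 0<\delta\le\delta_0 .$$

*Proof.* Fix $\omega$. Theorem 3.1, applied to a constant sequence, gives an equilibrium $u$ of $A$ with $\|u\|_{V(A)}\le K$. Let $u^\delta$ be an equilibrium of $A+\delta$, and put
$$b:=a+\delta,\qquad t:=\delta^{1/q},\qquad v:=\chi_tu .$$

*Step 1: An energy estimate.* We use the hypercircle argument of Prager and Synge [PrS47]. Give the forces the inner product
$$(s,s')_\delta:=\int_\Omega\frac{E^{-1}s_0:s_0'}{b}+\sum_{i=1}^m\frac{s_is_i'}{(x_i+\delta)E_i},$$
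with norm $\|\cdot\|_\delta$. Let $\hat s$ be the force associated with $v$ in the design $A+\delta$.

By Lemma 2.1(a), $v$ minimizes $\Phi_\omega+\langle s,\cdot\rangle$ over $V$, while $u^\delta$ minimizes $\Phi_\omega+\langle s^\delta,\cdot\rangle$. Comparing each minimizer with the other and adding gives
$$(s^\delta-s,\,s^\delta-\hat s)_\delta=\langle s^\delta-s,\,u^\delta-v\rangle\le0 .$$
Hence $\eta:=\|s^\delta-s\|_\delta\le\|\hat s-s\|_\delta$.

On $G\setminus L_t$ we have $\hat s_0-s_0=\delta Ee(u)$. As $\delta^2/b\le\delta$, this set contributes at most $K\delta$ to $\|\hat s-s\|_\delta^2$. The same bound holds for the bars. Outside $G$, both fields vanish. On $L_t$, (4) gives $b\le K\delta$, so the contribution is at most
$$K\delta\int_{L_t}\big(|e(v)|^2+|e(u)|^2\big)\le K\delta/t .$$
Altogether,
$$\eta\le K\delta^\beta .\tag{9}$$
Since $b$ and $x_i+\delta$ are bounded above, (9) proves the required estimate in $L^2(N)$ and for the bars.

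*Step 2: Local averages.* Fix $\xi\in Z$, and put
$$b_0:=b(\xi),\qquad r:=c\,b_0^{1/q},\qquad c:=\min\Big\{\frac1{4q\Lambda},\ \frac{r_1}{(1+\max a)^{1/q}}\Big\}.$$
Then $r\le r_1$. Since $b^{1/q}$ is $\Lambda$-Lipschitz, we have $b_0/2\le b\le2b_0$ and $|\nabla\log b|\le1/r$ on $D_r$. Because $q\ge d$,
$$r^{-d/2}\|s_0^\delta-s_0\|_{L^2(D_r)}\le Kr^{-d/2}b_0^{1/2}\eta\le Kb_0^{(q-d)/(2q)}\eta\le K\eta .\tag{10}$$
We also have
$$r^{-d/2}\|s_0\|_{L^2(D_r)}\le Kb_0 .\tag{11}$$
If $D_r\subset Z$, this follows from the pointwise constraint. Otherwise $D_r$ meets $N$, so $b_0\ge a_0/2$, and (11) follows from $\|s_0\|_{L^2(\Omega)}\le K$.

*Step 3: Points where $a(\xi)<\delta$.* Here $b_0<2\delta$. Lemma 3.1 for $u^\delta$, together with (10) and (11), gives
$$|s_0^\delta(\xi)|\le Kr^{-d/2}\|s_0^\delta\|_{L^2(D_r)}\le K(\eta+\delta).$$
At almost every such point, $(\mathcal S_0)$ gives $|s_0(\xi)|\le K\delta$.

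*Step 4: Points where $a(\xi)\ge\delta$.* Now $b_0\le2a(\xi)$. By (D1) and the choice of $c$, we have $a(\xi)/2\le a\le2a(\xi)$ and $|\nabla\log a|\le1/r$ on $D_r$. From (11) and Lemma 3.1 we obtain $|e(u)|\le K$ on $D_{r/2}$.

The difference $w=u^\delta-u$ satisfies (5) with
$$\zeta=\nabla\log b,\qquad T=(Ee(u))(\nabla\log b-\nabla\log a)=-\frac\delta b\,(Ee(u))\nabla\log a .$$
Thus $r|T|\le K\delta/b_0$ on $D_{r/2}$. Moreover,
$$bEe(w)=s_0^\delta-s_0-\delta Ee(u).\tag{12}$$
Apply Lemma 3.1 with radius $r/2$, and use (10) and (12). This gives
$$b_0|e(w)(\xi)|\le K\Big(r^{-d/2}\|s_0^\delta-s_0\|_{L^2(D_r)}+\delta\Big)\le K(\eta+\delta).$$
By (12) again, $|s_0^\delta(\xi)-s_0(\xi)|\le K(\eta+\delta)$.

The constants in Steps 2–4 do not depend on $\xi$. Since $\delta\le\delta^\beta$, the theorem follows from (9). ∎

## 4 Minimum weight under pointwise stress constraints

### 4.1 The design optimization model

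Let $\mathcal A$ be a set of designs, and let $W:\mathcal A\to\mathbb R$ have compact lower level sets. An example is given by the stiffnesses of Proposition 2.1 and arbitrary bar volumes, with the weight $W=\int_\Omega a^{1/p}+\sum_i\rho_ix_i$, where $\rho_i>0$. The topology optimization problem is
$$(\mathcal W)\quad\begin{cases}\displaystyle\min_{A\in\mathcal A}\ W(A),\\ \text{s.t. for each }\omega\in\mathcal L,\ A\text{ has an equilibrium whose force satisfies }(\mathcal S_0).\end{cases}$$
For $\varepsilon,\delta>0$, its perturbation is the sizing problem
$$(\mathcal W^{\varepsilon,\delta})\quad\begin{cases}\displaystyle\min_{A\in\mathcal A}\ W(A),\\ \text{s.t. for each }\omega\in\mathcal L,\text{ the equilibrium force of }A+\delta\text{ satisfies }(\mathcal S_\varepsilon).\end{cases}$$
In the second problem, $(\mathcal S_\varepsilon)$ is written for the design $A+\delta$. For trusses with the bounds $0\le x\le\overline x$, it is the problem $(\mathcal P_2^\varepsilon)$ of [PaP02], up to an additive constant in the objective. Our $\delta$ is the quantity denoted there by $o(\varepsilon)$.

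### 4.2 Existence of optimal designs

**Theorem 4.1** (Existence of optimal solutions). *Each of the problems $(\mathcal W)$ and $(\mathcal W^{\varepsilon,\delta})$ has an optimal solution if it is feasible.*

*Proof.* By compactness of the level sets, a minimizing sequence has a subsequence $A_k\to A\in\mathcal A$ with $W(A)\le\liminf W(A_k)$. For each $\omega$, apply Theorem 3.1 to $A_k$ in the first problem, and to $A_k+\delta$ in the second. This shows that $A$ is feasible, and hence optimal. ∎

### 4.3 ε-perturbation

**Theorem 4.2** (Convergence of ε-perturbed solutions). *Under the assumptions of Sections 2, 3 and 4.1, suppose that $(\mathcal W)$ is feasible, with optimal value $W^*$. Let positive numbers $\varepsilon_k$ and $\delta_k$ tend to zero with*
$$\delta_k=o\big(\varepsilon_k^{2q/(q-1)}\big).$$
*Then $(\mathcal W^{\varepsilon_k,\delta_k})$ has optimal solutions for all large $k$. For any choice $A_k$ of these solutions:*

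*(a) $W(A_k)\le W^*$ for large $k$, and $W(A_k)\to W^*$.*

*(b) The sequence $\{A_k\}$ is relatively compact, and its distance to the set of optimal solutions of $(\mathcal W)$ tends to zero.*

*(c) Along any subsequence with $A_k\to A$, and for every $\omega$, the equilibrium force of $A_k+\delta_k$ converges to that of $A$ in the norm $\|\cdot\|_*$.*

*For the trusses of [PaP02] with finitely many loads, the same conclusions hold whenever $\delta_k=o(\varepsilon_k)$.*

*Proof.* Let $A^*$ solve $(\mathcal W)$. As in [PaP02], we compare with $A^*+\delta_k$. The hypothesis says that $\delta_k^\beta=o(\varepsilon_k)$. By Theorem 3.2, for large $k$ the forces of $A^*+\delta_k$ and $A^*$ differ by at most $\varepsilon_k$ in $\|\cdot\|_*$, simultaneously for all $\omega$. Hence $A^*$ is feasible in $(\mathcal W^{\varepsilon_k,\delta_k})$.

Theorem 4.1 now gives optimal solutions $A_k$, and these satisfy $W(A_k)\le W^*$. They therefore lie in a compact level set.

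Let $A$ be the limit of a subsequence. Then $A_k+\delta_k\to A$ along it. Theorem 3.1 with $\varepsilon=0$ shows that $A$ is feasible in $(\mathcal W)$, and it also gives (c). Along the subsequence,
$$W^*\le W(A)\le\liminf W(A_k)\le\limsup W(A_k)\le W^* .$$
Every limit point is thus optimal, which proves (a) and (b).

For trusses, replace Theorem 3.2 by Theorem 3.3 of [PaP02]. That result states that if a truss design has an equilibrium for a given load, then adding a sufficiently small $\delta$ to all volumes changes the forces by at most $K\delta$. The rest of the proof is unchanged, because Theorem 3.1 requires no relation between $\delta_k$ and $\varepsilon_k$. ∎

If $\mathcal L$ carries a probability measure, the constraints may instead be imposed almost surely. Theorems 4.1 and 4.2 remain valid. Each argument involves only countably many designs, so the union of their exceptional sets can be removed from $\mathcal L$.

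### 4.4 Example: A cracked rod and an inclined support

**Theorem 4.3** (Necessity of the parameter condition). *Let $q\ge d\ge2$, and let positive numbers $\varepsilon_k$ and $\delta_k$ tend to zero.*

*(a) If $\delta_k$ is not $o(\varepsilon_k^{2q/(q-1)})$, then there is a feasible instance of $(\mathcal W)$, satisfying all our assumptions, for which $(\mathcal W^{\varepsilon_k,\delta_k})$ is infeasible for infinitely many $k$.*

*(b) If $\delta_k$ is not $o(\varepsilon_k^{q/(q-1)})$, then there is such an instance with a single scenario.*

*Proof.* *The structure.* Let $\Omega=(-2,1)\times D$, where $D\subset\mathbb R^{d-1}$ is a ball of unit measure. Denote the axial coordinate by $y$ and the axial displacement by $u_1$. Let $P$ consist of the closed cross-sections $y=-2,-1,1$, and take $r_0=1/4$.

There are no bars or discrete degrees of freedom. The tensor $E$ is the identity, $|\cdot|_M$ is the Frobenius norm, and $\overline\sigma=\overline\sigma_0=1$. The set $\mathcal A$ consists of the single design
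$$a=\min\{1,|y|\}^q ,$$
which satisfies (D1)–(D3) with $\Lambda=1$ and $a_0=(3/4)^q$.

The rod is clamped at $y=-1$. The mean elongations of its solid part and its cracked part are then
$$\alpha(u)=-\int_{y=-2}u_1,\qquad\gamma(u)=\int_{y=1}u_1 .$$
Fix $L>0$. For $\omega\in\mathcal L=[0,1]$, set $\Phi_\omega(u)=-\alpha(u)$ if
$$u=0\ \text{ on }y=-1,\qquad |\alpha|,|\gamma|\le L+2,\qquad\alpha+\omega\gamma\ge1+\omega L,$$
and $\Phi_\omega(u)=+\infty$ otherwise. The last inequality is a unilateral constraint with uncertain inclination $\omega$. Let $\Pi u$ consist of $\alpha$, $\gamma$ and the trace of $u$ on $y=-1$, and let $\psi_\omega$ be the indicator function of these conditions. Then (U1) holds, and (U2) follows from the travel bounds and Korn's inequality.

*The unperturbed problem.* By the Cauchy–Schwarz inequality, every admissible field has total energy at least $\alpha^2/2-\alpha\ge-1/2$. This value is attained by the axial field
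$$u_1=y+1\ \text{ for }y<-1,\qquad u_1=0\ \text{ for }-1<y<0,\qquad u_1=L\ \text{ for }y>0 .$$
It belongs to $H^1(G)$ and is admissible for every $\omega$. Its force is a unit axial tension in the solid part, and zero elsewhere. Thus $(\mathcal W)$ is feasible.

*The perturbed problem.* For the stiffness $a+\delta$, put
$$\kappa:=\Big(\int_{-1}^1\frac{dy}{a(y)+\delta}\Big)^{-1}.$$
The substitution $y=\delta^{1/q}z$ shows that
$$\frac{\kappa}{\delta^{2\beta}}\to c_q:=\Big(\int_{\mathbb R}\frac{dz}{1+|z|^q}\Big)^{-1}>0\qquad(\delta\to0).\tag{13}$$
By the Cauchy–Schwarz inequality, the least total energy for given $\alpha$ and $\gamma$ is
$$\tfrac12(1+\delta)\alpha^2+\tfrac12\kappa\gamma^2-\alpha .$$
It is attained by the axial field with the constant forces $(1+\delta)\alpha$ and $\kappa\gamma$ in the two parts.

Minimize this expression subject to $\alpha+\omega\gamma\ge1+\omega L$. The optimality conditions give $(1+\delta)\alpha=1+\lambda$ and $\kappa\gamma=\omega\lambda$, with the multiplier
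$$\lambda=\frac{\omega L+\delta/(1+\delta)}{1/(1+\delta)+\omega^2/\kappa}\ge\frac{\omega L}{1+\omega^2/\kappa}.$$
If $\delta\le\omega\le1$, then $0\le\gamma\le L+\delta/\omega\le L+1$ and $0<\alpha\le L+1$. The travel bounds are then inactive, so this is the equilibrium.

The set $(-7/4,-5/4)\times D$ lies in $Z$, and there the relaxed constraint reads $1+\lambda\le1+\delta+\varepsilon$. For small $\delta$ we may take $\omega=\sqrt\kappa$ or $\omega=1$. Feasibility requires, respectively,
$$\varepsilon\ge\frac L2\sqrt\kappa-\delta,\qquad\qquad\varepsilon\ge\frac{L\kappa}{1+\kappa}-\delta .\tag{14}$$

In case (a), there is a number $K_0$ such that $\varepsilon_k\le K_0\delta_k^\beta$ for infinitely many $k$. Choose $L$ with $L\sqrt{c_q}/2>K_0$. By (13), the first inequality in (14) fails for all large such $k$.

In case (b), $\varepsilon_k\le K_0\delta_k^{2\beta}$ for infinitely many $k$. Take $\mathcal L=\{1\}$ and $Lc_q>K_0$. Since $2\beta<1$, the second inequality in (14) fails for all large such $k$. ∎

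The example also works with a filtered profile. Take $a=(\Theta*1_{\{|y|>R\}})^p$ with $R\le1/2$ and $p\ge d/2$, the convolution being over all of $\mathbb R^d$. This function equals $1$ for $|y|\ge1$ and vanishes only at $y=0$. It satisfies (D1) with $q=2p$, by the first part of the proof of Proposition 2.1.

For this profile, $\kappa\to0$ because $a\le(\Lambda|y|)^q$, and $\delta/\kappa\to0$ by dominated convergence. The first inequality in (14) therefore forces $\delta=o(\varepsilon^2)$. Every parameter choice allowed by Theorem 4.4 of [PaP02] thus fails on this continuum.

## 5 Minimum of the largest effective stress

In Section 5 of [PaP02], the maximum effective stress in a sheet is named as the desirable objective. It is replaced there by a discretized $L^2$ norm, for lack of regularity. For the designs considered here, the maximum over $Z$ can be treated directly.

Let $\mathcal A$ be compact; it may include a volume constraint. In $(\mathcal W)$ and $(\mathcal W^{\varepsilon,\delta})$, regard $\overline\sigma\ge0$ as an additional variable, and minimize it in place of $W$.

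**Corollary 5.1** (Existence and convergence for the largest stress). *Suppose that the unperturbed problem is feasible for some $\overline\sigma$. Then it has an optimal solution. Under condition (1), the conclusions of Theorem 4.2 hold with $\overline\sigma$ in place of $W$.*

*Proof.* Theorem 3.1 remains valid when the bound $\overline\sigma$ for $A_k$ is replaced by numbers $\overline\sigma^{(k)}\to\overline\sigma$. Indeed, the quantity $|\overline\sigma^{(k)}-\overline\sigma|\max a_k$ tends to zero and can be added to $\varepsilon_k$. The new objective has compact lower level sets in $\mathcal A\times\mathbb R_+$. The proofs of Theorems 4.1 and 4.2 therefore apply to the pairs $(A,\overline\sigma)$. ∎

## 6 Concluding remarks and further research

Adding $\delta$ to a truss changes its forces by $O(\delta)$. In a continuum, the added material can bridge a gap of width $\delta^{1/q}$ and acquire a stiffness of order $\delta^{1-1/q}$. The resulting change in force elsewhere can be as large as the square root of this quantity, which explains the exponent in (1).

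Three questions remain open.

1. The example for Theorem 4.3(a) uses an uncertain support inclination and the exact profile $|y|^q$. For fixed supports, or for a particular filter, a condition weaker than (1) may suffice.
2. We do not know whether (D3) can be dropped. This would cover designs subject only to a slope constraint.
3. We have not treated the joint limit in which a finite element mesh is refined while $\varepsilon$ and $\delta$ tend to zero. Extending the present proof would call for a discrete version of Lemma 3.1.

## References

[ADN64] S. Agmon, A. Douglis, and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Communications on Pure and Applied Mathematics*, 17 (1964), pp. 35–92.

[AmG94] C. Amrouche and V. Girault, Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension, *Czechoslovak Mathematical Journal*, 44 (1994), pp. 109–140.

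[Bou01] B. Bourdin, Filters in topology optimization, *International Journal for Numerical Methods in Engineering*, 50 (2001), pp. 2143–2158.

[BrT01] T.E. Bruns and D.A. Tortorelli, Topology optimization of non-linear elastic structures and compliant mechanisms, *Computer Methods in Applied Mechanics and Engineering*, 190 (2001), pp. 3443–3459.

[BuK11] G. Buttazzo and P.I. Kogut, Weak optimal controls in coefficients for linear elliptic problems, *Revista Matemática Complutense*, 24 (2011), pp. 83–94.

[ChG97] G.D. Cheng and X. Guo, ε-relaxed approach in structural topology optimization, *Structural Optimization*, 13 (1997), pp. 258–266.

[DaK10] M. Dambrine and D. Kateb, On the ersatz material approximation in level-set methods, *ESAIM: Control, Optimisation and Calculus of Variations*, 16 (2010), pp. 618–634.

[DuB98] P. Duysinx and M.P. Bendsøe, Topology optimization of continuum structures with local stress constraints, *International Journal for Numerical Methods in Engineering*, 43 (1998), pp. 1453–1478.

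[EPP03] A. Evgrafov, M. Patriksson, and J. Petersson, Stochastic structural topology optimization: Existence of solutions and sensitivity analyses, *ZAMM*, 83 (2003), pp. 479–492.

[EvP03] A. Evgrafov and M. Patriksson, Stable relaxations of stochastic stress-constrained weight minimization problems, *Structural and Multidisciplinary Optimization*, 25 (2003), pp. 189–198.

[EvP05] A. Evgrafov and M. Patriksson, On the convergence of stationary sequences in topology optimization, *International Journal for Numerical Methods in Engineering*, 64 (2005), pp. 17–44.

[Gla63] G. Glaeser, Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier*, 13 (1963), pp. 203–210.

[Hof52] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49 (1952), pp. 263–265.

[Maz11] V. Maz'ya, *Sobolev Spaces*, Springer, Berlin, 2nd edition, 2011.

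[OSY92] O.A. Oleinik, A.S. Shamaev, and G.A. Yosifian, *Mathematical Problems in Elasticity and Homogenization*, North-Holland, Amsterdam, 1992.

[Pap22] I.P.A. Papadopoulos, Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity, arXiv:2211.04249, 2022.

[PaP02] M. Patriksson and J. Petersson, Existence and continuity of optimal solutions to some structural topology optimization problems including unilateral constraints and stochastic loads, *ZAMM*, 82 (2002), pp. 435–459. Theorem and section numbers refer to the preprint of April 25, 2000.

[Pet01] J. Petersson, On continuity of the design-to-state mappings for trusses with variable topology, *International Journal of Engineering Science*, 39 (2001), pp. 1119–1141.

[PrS47] W. Prager and J.L. Synge, Approximations in elasticity based on the concept of function space, *Quarterly of Applied Mathematics*, 5 (1947), pp. 241–269.
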